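\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ke}{\mathcal{K}^{\rm e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hH}{\widehat{H}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

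\title{\LARGE\textbf{Converse Theorems for Matrix Control Barrier Functions\\ and the Limits of Semidefinite Safety Filters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when forward invariance under a matrix constraint can be expressed, without loss, by a linear matrix inequality. Suppose the safe set is defined by the sign of an eigenvalue of a matrix function that has a locally Lipschitz derivative and satisfies a generic transversality condition. We prove that a locally Lipschitz vector field is safe if and only if it satisfies the exponential matrix barrier condition with a locally bounded matrix multiplier. On the semidefinite cone, this condition describes exactly the values of the safe vector fields with a given Lipschitz constant. For semidefinite constraints without transversality, the condition remains necessary once its linear rate is replaced by a square root. The square root is optimal. We exhibit a compact spectrahedron on which no sound barrier condition with semidefinite representations of bounded size can both admit all safe vector fields of a given Lipschitz norm and be H\"older continuous in the state with exponent above $1/2$. On that set, a minimum-norm semidefinite safety filter must either modify safe controllers or fail to be Lipschitz.
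\end{abstract}

\section{Introduction}
A safety filter should stop unsafe behavior and leave safe behavior alone. For scalar control barrier functions (CBFs), converse theorems support the second requirement. If a vector field keeps a compact set $\{h\geq0\}$ forward invariant, then it satisfies $\dot h\geq-\alpha(h)$ on that set for some class-$\mathcal K$ function $\alpha$~\cite{Ames17}; see also~\cite{Konda}. When the data are Lipschitz and zero is a regular value of $h$, the function $\alpha$ can be taken linear. The scalar condition therefore has three virtues at once. It loses no safe controller, it depends on the state in a Lipschitz way, and it is easy to enforce.

Matrix control barrier functions (MCBFs), introduced by Ong, Xu, Bena, Jabbari and Ames~\cite{MCBF}, treat sets such as $\{H\succeq0\}$ through the linear matrix inequality (LMI) $\dot H\succeq-\alpha(H)$, which is enforced by a semidefinite program (CBF-SDP). The framework now covers combinatorial specifications~\cite{Comb}, high relative degree~\cite{HO} and sampled data~\cite{Usevitch}. It is not known to retain the three virtues. The work~\cite{MCBF} notes that its condition is conservative and that equivalent descriptions of one set give different conditions. It also leaves Lipschitz continuity of the filter open, a question that is delicate even for quadratic programs~\cite{Mestres}.

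The closest work is that of Gessow, Wu, Ames and Lopez~\cite{MOD}. They observe that the MCBF condition can reject motions that only rotate the eigenvectors of $H$, and they introduce a matrix multiplier in the decay term. They prove that, at a fixed boundary state, some multiplier exists exactly when $\dot H$ is positive semidefinite on the kernel of $H$. This statement concerns one state at a time. With a linear rate, the multiplier constructed there contains the inverses of the nonzero eigenvalues, so it can blow up as a further eigenvalue approaches zero. The invariance theorem of~\cite{MOD}, on the other hand, requires a continuous multiplier. A converse theorem needs a bound that is uniform across eigenvalue collisions, which are the states that MCBFs were designed to handle.

A related question has been studied for linear dynamics on the semidefinite cone. It was conjectured that every linear vector field preserving the cone is the sum of a positive map and a map $X\mapsto AX+XA^\top$. Kuzma, Omladi\v c, \v Sivic and Teichmann~\cite{Exotic} disproved this for matrices of size three and larger. Constant multipliers are thus insufficient even in the simplest setting.

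\textbf{Statement of Contributions:} This paper proves converse theorems for MCBFs and identifies their limit. Assume that $H$ has a locally Lipschitz derivative.

First, suppose that $H$ is transversal, which is a generic condition, and that the safe set is defined by the sign of any one eigenvalue. Then a locally Lipschitz vector field is safe if and only if it satisfies the exponential condition with a locally bounded multiplier (Theorem~\ref{thm:linear}). On the semidefinite cone the bound is the Lipschitz constant itself, in every dimension, and the condition is exact (Theorem~\ref{thm:cone}). The multiplier cannot always be chosen continuous.

Second, for the set $\{H\succeq0\}$ and with no constraint qualification, every locally Lipschitz safe vector field satisfies the condition with a square-root rate on compact sets (Theorem~\ref{thm:root}).

Third, the square root cannot be removed by a better design. On an explicit compact spectrahedron, every sound and complete barrier condition with semidefinite representations of bounded size has H\"older exponent at most $1/2$ (Theorem~\ref{thm:nogo}). Hence the three virtues survive for generic matrix constraints with compact safe sets, but they are incompatible in general. The obstruction is the copositive cone, which appears in the velocities of safe vector fields near a degenerate boundary point.

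For control systems with compact safe sets and strictly feasible barrier conditions, these results give continuous safety filters that return safe controllers unchanged. Under transversality, they also characterize the partially specified controllers that extend to Lipschitz safe ones.

\section{Background on Matrix Safety Constraints}
\subsection{Notation}
We write $\Sy^p$ for the real symmetric $p\times p$ matrices and $\phi_1(X)\leq\dots\leq\phi_p(X)$ for the eigenvalues of $X\in\Sy^p$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and product are $\|\cdot\|_F$ and $X\cdot Y$. We set $\sym(M)=(M+M^\top)/2$ and $a_\pm=\max(\pm a,0)$. The class $\Ke$ consists of the continuous, strictly increasing functions $\alpha:\R\to\R$ with $\alpha(0)=0$. Rates given only for $r\geq0$ are extended as odd functions.

Scalar functions act on symmetric matrices through their eigenvalues. This action preserves continuity, and the matrix absolute value $X\mapsto|X|$ is Lipschitz. A function is $C^{1,1}$ if its derivative is locally Lipschitz. A \emph{spectrahedral shadow of size $N$} is a linear image of the solution set of an $N\times N$ LMI.

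We use the following fact from perturbation theory~\cite[Ch.~II]{Kato}. Let $X(t)\in\Sy^p$ be differentiable, and let the columns of $V$ be an orthonormal basis of an eigenspace of $X(t)$. Then the right derivatives of the corresponding ordered eigenvalues are the eigenvalues of $V^\top\dot X(t)V$.

\subsection{Eigenvalue Constraints}
Consider the autonomous system
\begin{equation}\label{eq:sys}
\dot x=F(x),\qquad x\in\R^n,
\end{equation}
with $F$ continuous. Throughout, $H:\R^n\to\Sy^p$ is continuously differentiable, $\lambda_i(x)=\phi_i(H(x))$, and $L_FH(x)=DH(x)[F(x)]$. For a fixed index $j$, the safe set is
\begin{equation}\label{eq:set}
\Cc=\{x\in\R^n\mid\lambda_j(x)\geq0\}.
\end{equation}
The cases $j=1$ and $j=p$ are the semidefinite and indefinite constraints of~\cite{MCBF}. We call $F$ \emph{safe} if $\Cc$ is forward invariant, meaning that every solution starting in $\Cc$ stays there as long as it exists.

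To cover several constraints at once, we fix a block-diagonal structure of $H$, possibly with a single block. Let $\Vc$ be the set of unit vectors supported in one block. Following~\cite{Comb}, define
\[
\hH(x)=\lambda_j(x)I+|H(x)-\lambda_j(x)I|,
\]
which equals $H(x)$ when $j=1$. Comparing eigenvalues gives
\begin{equation}\label{eq:pivot}
\|\hH(x)v\|\geq\max\{\|H(x)v\|,\lambda_j(x)\}
\end{equation}
on $\Cc\times\Vc$. The left side vanishes exactly on the closed set
\[
\Nc=\{(x,v)\in\Cc\times\Vc\mid\lambda_j(x)=0,\ H(x)v=0\}.
\]

\begin{definition}[Well-Posedness and Transversality]
For each $x$ with $\lambda_j(x)=0$, let the columns of $V$ be an orthonormal basis of $\ker H(x)$ taken from $\Vc$, and consider the linear map
\begin{equation}\label{eq:kermap}
w\mapsto V^\top DH(x)[w]\,V.
\end{equation}
The function $H$ is \textbf{well-posed} if the range of this map always contains a positive definite matrix. It is \textbf{transversal} if the range always consists of all symmetric matrices with the induced block structure.\hfill$\diamond$
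\end{definition}

Well-posedness is taken from~\cite{HO} and is implied by transversality. Transversality is the usual nondegeneracy condition of semidefinite programming~\cite{Shapiro}. For scalar blocks, it is linear independence of the active gradients. It is also generic. If $H$ is $C^\infty$, then $H+E$ is transversal for almost every constant block-diagonal $E$, by the parametric transversality theorem applied to the manifolds on which each block has constant rank.

At the boundary, the relevant condition is
\begin{equation}\label{eq:null}
v^\top L_FH(x)\,v\geq0,\qquad\forall(x,v)\in\Nc.
\end{equation}
The next lemma records its standard relation to safety.

\begin{lemma}[Null Vector Condition]\label{lem:nagumo}
(a) If $j=1$ and $F$ is safe, then \eqref{eq:null} holds. (b) If $H$ is well-posed, $F$ is locally Lipschitz and \eqref{eq:null} holds, then $F$ is safe.
\end{lemma}
\begin{proof}
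For (a), the function $v^\top H(x(t))v$ is nonnegative along a solution from $x$ and vanishes at $t=0$. For (b), let $\lambda_j(x)=0$ and choose $w$ making \eqref{eq:kermap} positive definite. By \eqref{eq:null} and the block structure, $F(x)+\varepsilon w$ has the same property for every $\varepsilon>0$. All zero eigenvalues of $H(x)$ become positive along this direction. Letting $\varepsilon\downarrow0$ shows that $F(x)$ lies in the tangent cone of $\Cc$, and Nagumo's theorem~\cite[Ch.~4]{BM} applies.
\end{proof}

\subsection{Barrier Conditions}
A barrier condition extends \eqref{eq:null} from the boundary to the whole safe set. To compare all possible extensions, we regard a barrier condition as an arbitrary map that assigns to each $x\in\Cc$ a set $\Wc(x)\subset\R^n$ of admitted velocities. For $L>0$, let $\Fc_L$ be the set of safe vector fields on $\R^n$ that are bounded by $L$ and $L$-Lipschitz.

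\begin{definition}[Properties of Barrier Conditions]\label{def:props}
Let $\Cc$ be compact. A barrier condition $\Wc$ is
\begin{itemize}
\item \textbf{sound} if $v^\top DH(x)[w]v\geq0$ whenever $(x,v)\in\Nc$ and $w\in\Wc(x)$;
\item \textbf{$L$-complete} if $F(x)\in\Wc(x)$ for all $F\in\Fc_L$ and $x\in\Cc$;
\item \textbf{semidefinite} if there is $N$ such that every $\Wc(x)$ is a spectrahedral shadow of size $N$;
\item \textbf{$\gamma$-H\"older} if for each $R$ there is $\ell$ such that
\[
\dist(w,\Wc(y))\leq\ell\|x-y\|^\gamma
\]
for all $x,y\in\Cc$ and $w\in\Wc(x)$ with $\|w\|\leq R$.
\end{itemize}
It is \textbf{Lipschitz} if it is $1$-H\"older.\hfill$\diamond$
\end{definition}

The last property measures robustness. Under a sound $\gamma$-H\"older condition, a velocity admitted at a state estimate with error $\delta$ violates \eqref{eq:null} at the true state by $O(\delta^\gamma)$.

\section{Bounded Matrix Multipliers}
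We use the multiplier of~\cite{MOD}, but we constrain its norm. Given $\alpha\in\Ke$, a velocity $w$ satisfies the \emph{bounded multiplier condition} at $x$ if there is $A\in\R^{p\times p}$ with
\begin{equation}\label{eq:BM}
\begin{gathered}
DH(x)[w]+\sym\big(A\,\alpha_+(\hH(x))\big)\succeq\alpha_-(\hH(x)),\\
\|A\|\leq1.
\end{gathered}
\end{equation}
This is an LMI of size $3p$ in $(w,A)$. The right side of the first line vanishes on $\Cc$. With $A=I$, it reduces to the conditions of~\cite{MCBF} for $j=1$ and of~\cite{Comb}. We say that $F$ satisfies \eqref{eq:BM} at $x$ if $w=F(x)$ does. The norm bound preserves the usual eigenvalue estimates, with no regularity required of $A$.

\begin{proposition}[Bounded Multiplier Barrier Condition]\label{prop:sound}
Consider system~\eqref{eq:sys} and the set $\Cc$ in~\eqref{eq:set}. If $F$ satisfies \eqref{eq:BM} on an open set $\Ec\supset\Cc$, then
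\[
\tfrac{d}{dt}\lambda_i(x(t))\geq-\alpha(\lambda_i(x(t))),\qquad\forall i\geq j,
\]
at almost every time along every solution in $\Ec$. Consequently, $F$ is safe.
\end{proposition}
\begin{proof}
The function $\lambda_i(x(t))$ is locally Lipschitz. Its right derivative is $v^\top L_FH\,v$ for some unit eigenvector $v$ of $\lambda_i$. For $i\geq j$ we have $\hH v=\lambda_iv$, so evaluating \eqref{eq:BM} at $v$ gives the bound. A solution leaving $\Cc$ would have an arc in $\Ec$ on which $\lambda_j$ starts at zero and is negative afterwards. The bound makes $\lambda_j$ increase on that arc, a contradiction.
\end{proof}

For the converse direction we must produce one multiplier that works for all vectors. The next lemma shows that it suffices to check one vector at a time. The decomposition in its proof is a real version of the optimal measurement of Fuchs and Caves~\cite{FC} for quantum fidelity.

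\begin{lemma}[Elimination of the Multiplier]\label{lem:elim}
For $G,B\in\Sy^p$,
\[
\max_{\|A\|\leq1}\phi_1\big(G+\sym(AB)\big)=\min_{\|v\|=1}\big(v^\top Gv+\|Bv\|\big).
\]
If $G$ and $B$ are block diagonal, the minimum may be taken over $\Vc$.
\end{lemma}
\begin{proof}
Let $m$ be the right side. Since $v^\top ABv\leq\|Bv\|$, the left side is at most $m$. We have $\phi_1(M)=\min Z\cdot M$, where $Z\succeq0$ has unit trace. By the minimax theorem and the duality between the spectral and nuclear norms, the left side equals
\[
\min_{Z\succeq0,\ \tr Z=1}\big(G\cdot Z+\tr R\big),\qquad R=(ZB^2Z)^{1/2}.
\]
By continuity, it suffices to bound this expression for $Z\succ0$. Diagonalizing $Z^{-1/2}RZ^{-1/2}$ gives
\[
Z=YY^\top,\qquad R=YTY^\top,
\]
with $Y$ invertible and $T=\diag(\tau_1,\dots,\tau_p)\succeq0$. The identity $R^2=ZB^2Z$ becomes $TY^\top YT=Y^\top B^2Y$. Its diagonal entries state that $\tau_i\|y_i\|=\|By_i\|$ for the columns $y_i$ of $Y$. Since $\tr R=\sum_i\tau_i\|y_i\|^2$,
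\begin{align*}
G\cdot Z+\tr R&=\sum_i\big(y_i^\top Gy_i+\|y_i\|\|By_i\|\big)\\
&\geq m\sum_i\|y_i\|^2=m.
\end{align*}
For the last claim, apply the result in each block and assemble a block-diagonal $A$.
\end{proof}

By Lemma~\ref{lem:elim}, condition \eqref{eq:BM} is equivalent to nonnegativity of the margin
\begin{multline}\label{eq:margin}
\mu_\alpha(x,w)=\min_{v\in\Vc}\Big\{v^\top\big(DH(x)[w]-\alpha_-(\hH(x))\big)v\\
+\|\alpha_+(\hH(x))v\|\Big\}.
\end{multline}
The margin is continuous in $(x,w)$ and concave in $w$. It does not decrease when $\alpha$ is enlarged on $[0,\infty)$.

\section{Transversal Matrix Constraints}
A safe Lipschitz vector field satisfies \eqref{eq:null}, so $v^\top L_FH(x)v$ can be negative only in proportion to the distance from $(x,v)$ to $\Nc$. This section bounds that distance by $\|\hH(x)v\|$, the quantity appearing in \eqref{eq:margin}.

\subsection{The Semidefinite Cone}
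We start with the distance in the space of matrices. The matrices $E_\pm$ below are extremal norm-preserving completions, cf.~\cite{DKW}.

\begin{lemma}[Prescribing a Null Vector]\label{lem:dist}
Let $X\in\Sy^p$, $\|v\|=1$ and $1\leq i\leq p$. There is $Y\in\Sy^p$ with $Yv=0$, $\phi_i(Y)=0$ and
\[
\|X-Y\|\leq\max\{\|Xv\|,|\phi_i(X)|\}.
\]
If $X$ is block diagonal and $v$ is supported in one block, then $Y$ can be taken block diagonal.
\end{lemma}
\begin{proof}
Let $r$ exceed the stated maximum, and define
\[
z_\pm=rv\mp Xv,\qquad E_\pm=\pm\Big(rI-\frac{z_\pm z_\pm^\top}{z_\pm^\top v}\Big).
\]
We have $z_\pm^\top v>0$ and $\|z_\pm\|^2\leq2r\,z_\pm^\top v$. Hence $\|E_\pm\|\leq r$. Also $E_\pm v=Xv$, so both matrices $X-E_\pm$ are singular.

The matrix $X-rI$ is negative definite on a subspace of dimension $i$. Its rank-one perturbation $X-E_+$ therefore has at least $i-1$ negative eigenvalues. Together with its zero eigenvalue, this gives $\phi_i(X-E_+)\leq0$. In the same way, $X-E_-$ has at least $p-i$ positive eigenvalues, and $\phi_i(X-E_-)\geq0$.

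By continuity, some convex combination $E$ of $E_+$ and $E_-$ has $\phi_i(X-E)=0$. The matrix $Y=X-E$ annihilates $v$, lies within distance $r$ of $X$, and respects the blocks. Let $r$ decrease to the maximum and pass to a convergent subsequence.
\end{proof}

Consider now a matrix-valued state, with the semidefinite cone as the safe set. For $X\succeq0$ and $c>0$, let $\Gc_c(X)$ be the set of $G\in\Sy^p$ such that
\[
G+c\,\sym(AX)\succeq0\quad\text{for some }\|A\|\leq1.
\]

\begin{theorem}[Exact Condition on the Cone]\label{thm:cone}
Equip $\Sy^p$ with the spectral norm.
\begin{enumerate}
\item[(i)] For each $X\succeq0$, the set $\Gc_c(X)$ consists exactly of the values $F(X)$ of the $c$-Lipschitz vector fields on $\Sy^p$ that keep the semidefinite cone forward invariant.
\item[(ii)] The map $\Gc_c$ is the largest set-valued map on the cone that is $c$-Lipschitz in the Hausdorff distance and whose elements at each $X$ are positive semidefinite on $\ker X$.
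\end{enumerate}
\end{theorem}
\begin{proof}
Let $F$ be as in (i) and let $v$ be a unit vector. Since $0\leq\phi_1(X)\leq\|Xv\|$, Lemma~\ref{lem:dist} gives $Y\succeq0$ with $Yv=0$ and $\|X-Y\|\leq\|Xv\|$. By Lemma~\ref{lem:nagumo}(a),
\[
v^\top F(X)v\geq v^\top F(Y)v-c\|X-Y\|\geq-c\|Xv\|.
\]
Lemma~\ref{lem:elim} yields $F(X)\in\Gc_c(X)$. The same estimate shows that any map with the two properties in (ii) is contained in $\Gc_c$.

Conversely, let $G\in\Gc_c(X)$ with multiplier $A$, and set $P=G+c\,\sym(AX)\succeq0$. The vector field
\[
F(Y)=P-c\,\sym(AY)
\]
is $c$-Lipschitz, takes the value $G$ at $X$, and is safe by Lemma~\ref{lem:nagumo}(b). This proves (i). Moreover, $F(Y)\in\Gc_c(Y)$ for all $Y\succeq0$, so $\Gc_c$ is $c$-Lipschitz. The kernel property of $\Gc_c$ is immediate from its definition.
\end{proof}

Theorem~\ref{thm:cone} leaves no freedom in the choice of barrier condition. A smaller one loses a safe $c$-Lipschitz vector field, and a larger one is unsound or fails to be $c$-Lipschitz. For $p=1$, it is the familiar inequality $\dot h\geq-ch$.

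\subsection{General Eigenvalue Constraints}
For a general $H$, the matrix from Lemma~\ref{lem:dist} need not be a value of $H$. We must then move the vector as well as the state. Define
\[
d(x,v)=\min\Big\{1,\inf_{(y,z)\in\Nc}\big(\|x-y\|+\|v-z\|\big)\Big\}.
\]

\begin{lemma}[Error Bound]\label{lem:error}
Let $H$ be transversal.
\begin{enumerate}
\item[(a)] Every continuous safe $F$ satisfies \eqref{eq:null}.
\item[(b)] For each compact $\Dc\subset\Cc$, there is $\kappa$ such that $d(x,v)\leq\kappa\|\hH(x)v\|$ on $\Dc\times\Vc$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first reduce $H$ near a point $x_0$ with $\lambda_j(x_0)=0$. Let $[V\ U]$ be an orthogonal matrix of eigenvectors of $H(x_0)$ from $\Vc$, with $V$ spanning the kernel. For $x$ near $x_0$, the matrix $M=U^\top HU$ is invertible. Define
\[
T=V-UM^{-1}U^\top HV,\qquad S=T^\top HT.
\]
These are $C^1$ functions of $x$ that respect the blocks. They satisfy $U^\top HT=0$ and $HT=VS$.

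We have $T(x_0)=V$ and $S(x_0)=0$, and $DS(x_0)$ is the map \eqref{eq:kermap}. Thus $S$ is a submersion into the block-diagonal matrices. For $x$ near $x_0$ and each small block-diagonal $Y$, there is then $y$ with
\begin{equation}\label{eq:subm}
S(y)=Y,\qquad\|y-x\|=O(\|Y-S(x)\|).
\end{equation}
All implied constants in this proof are uniform near $x_0$.

Let $i$ be $j$ minus the number of negative eigenvalues of $H(x_0)$. The nearly orthogonal matrix $[T\ U]$ transforms $H$ by congruence into $\diag(S,M)$. Ostrowski's theorem~\cite[Thm.~4.5.9]{HJ} therefore gives, near $x_0$,
\begin{equation}\label{eq:ostr}
\phi_i(S(x))=\theta(x)\lambda_j(x),\qquad\theta(x)\in[1/2,2].
\end{equation}

For (a), let $(x_0,v)\in\Nc$ and write $v=Va$. Choose a block-diagonal $Y$ whose kernel is spanned by $a$ and which has exactly $i-1$ negative eigenvalues. By \eqref{eq:subm}, there are points $y_s\to x_0$ with $S(y_s)=sY$ as $s\downarrow0$. At $y_s$, the eigenvalue $\lambda_j$ is zero and simple, with eigenvector $v_s=T(y_s)a$. It stays nonnegative along a solution from $y_s$, so $v_s^\top L_FH(y_s)v_s\geq0$. Letting $s\downarrow0$ proves (a).

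For (b), compactness reduces the claim to a neighborhood of each $x_0\in\Dc$. If $\lambda_j(x_0)>0$, it follows from \eqref{eq:pivot} and $d\leq1$. Otherwise, set $\rho=\|\hH(x)v\|$ and write $v=T(x)a+Ub$, where $a=V^\top v$. Then
\[
Mb=U^\top Hv,\qquad Sa=T^\top Hv.
\]
By \eqref{eq:pivot} and \eqref{eq:ostr}, the quantities $\|b\|$, $\|Sa\|$ and $|\phi_i(S)|$ are $O(\rho)$. Since $d\leq1$, we may assume that $\rho$ is below a small fixed threshold, so that $1/2\leq\|a\|\leq1$.

Apply Lemma~\ref{lem:dist} to $S(x)$ and $a/\|a\|$. It gives a block-diagonal $Y$ with $Ya=0$, $\phi_i(Y)=0$ and $\|Y-S(x)\|=O(\rho)$. Also $\|Y\|\leq2\|S(x)\|$, so \eqref{eq:subm} applies. The resulting point satisfies $\|y-x\|=O(\rho)$, $\lambda_j(y)=0$, and $H(y)T(y)a=VYa=0$. Finally,
\[
\|T(y)a-v\|\leq\|T(y)-T(x)\|+\|b\|=O(\rho).
\]
The vector $T(y)a$ is nonzero and supported in the block of $v$. Normalizing it at most doubles its distance to $v$, which gives a point of $\Nc$ within $O(\rho)$ of $(x,v)$.
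\end{proof}

For a compact set $\Dc$, let $\Dc_1$ be the set of points within distance one of it.

\begin{theorem}[Converse Theorem with Linear Rate]\label{thm:linear}
Consider system~\eqref{eq:sys} and the set $\Cc$ in~\eqref{eq:set}, with any index $j$. Let $H$ be $C^{1,1}$ and transversal, and let $F$ be locally Lipschitz. Then $F$ is safe if and only if, for every compact $\Dc\subset\Cc$, there is $c>0$ such that each $x\in\Dc$ admits $A$ with
\begin{equation}\label{eq:exp}
L_FH(x)+c\,\sym(A\hH(x))\succeq0,\qquad\|A\|\leq1.
\end{equation}
If $L>0$ bounds the norm and the Lipschitz constant of $F$ on $\Dc_1$, one may take $c=\kappa L$, where $\kappa$ depends only on $H$, $j$ and $\Dc$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:exp} implies \eqref{eq:null}, and hence safety by Lemma~\ref{lem:nagumo}(b). Conversely, let $F$ be safe. On $\Dc_1\times\Vc$, the function $v^\top L_FH(x)v$ is bounded by $\kappa_0L$ and is $\kappa_0L$-Lipschitz, with $\kappa_0$ depending only on $H$ and $\Dc$. It is nonnegative on $\Nc$ by Lemma~\ref{lem:error}(a). Therefore,
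\begin{equation}\label{eq:distrate}
v^\top L_FH(x)v\geq-\kappa_0L\,d(x,v)
\end{equation}
on $\Dc\times\Vc$. Lemma~\ref{lem:error}(b) bounds the right side below by $-\kappa L\|\hH(x)v\|$, and Lemma~\ref{lem:elim} provides $A$.
\end{proof}

The gain in Theorem~\ref{thm:linear} stays bounded as eigenvalues merge, and one gain serves all safe vector fields with the same bound $L$.

\section{General Semidefinite Constraints}
Well-posedness alone does not give a linear rate. Consider
\[
H(x)=\diag(1-x_1^2-x_2^2,\ 1-x_1),\quad F(x)=(-x_2,x_1),
\]
with $j=1$. This $H$ is well-posed and $F$ is safe. At $x=(\cos\theta,-\sin\theta)$, condition \eqref{eq:BM} requires $\sin\theta\leq\alpha(1-\cos\theta)$. Thus $\alpha$ must grow at least like a square root near zero. In particular, with a locally Lipschitz rate, the multipliers of~\cite{MOD} exist at every state of this safe set but are unbounded.

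\subsection{Converse Theorem without Transversality}
The square root always suffices for Lipschitz data. For data that are only continuous, some class-$\Ke$ rate suffices, as in the scalar theory.

\begin{theorem}[Converse Theorem with Nonlinear Rate]\label{thm:root}
Let $j=1$, let $F$ be continuous and safe, and let $\Dc\subset\Cc$ be compact.
\begin{enumerate}
\item[(i)] There is $\alpha\in\Ke$ such that $F$ satisfies \eqref{eq:BM} on $\Dc$.
\item[(ii)] Suppose $H$ is $C^{1,1}$ and $L>0$ bounds the norm and the Lipschitz constant of $F$ on $\Dc_1$. Then one may take $\alpha(r)=\kappa L\sqrt r$, where $\kappa$ depends only on $H$ and $\Dc$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (ii), we use the argument behind Glaeser's inequality~\cite{Glaeser}. Rescale time so that $L=1$. A solution from $x\in\Dc$ stays in $\Dc_1$ for $t\in[0,1]$. For a unit vector $v$, the function $\xi(t)=v^\top H(x(t))v$ is nonnegative and has an $M$-Lipschitz derivative. Here $M$ depends only on $H$ and $\Dc$, and we take $M>2\max_{\Dc}\|H\|$. Thus
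\[
0\leq\xi(0)+t\dot\xi(0)+Mt^2/2,\qquad t\in[0,1].
\]
Choose $t=\sqrt{2\xi(0)/M}$, or let $t\downarrow0$ if $\xi(0)=0$. This gives
\[
v^\top L_FH(x)v\geq-\sqrt{2M}\,\|H(x)^{1/2}v\|,
\]
and Lemma~\ref{lem:elim} applies.

For (i), write $q_x(v)=v^\top L_FH(x)v$ and $M=\max_{\Dc}\|L_FH\|$. Let $\omega(s)$ be the supremum of $q_x(v)_-$ over $x\in\Dc$ and unit vectors with $\|H(x)v\|\leq s$, taken to be zero if there are none. This function is nondecreasing and at most $M$. By compactness and \eqref{eq:null}, $\omega(s)\to\omega(0)=0$ as $s\downarrow0$.

Fix $x\in\Dc$ and an ordered orthonormal eigenbasis $e_1,\dots,e_p$ of $H(x)$. Let $E_i$ be the span of $e_1,\dots,e_i$, let $G_i$ be the compression of $L_FH(x)$ to $E_i$, and set $\omega_i=\omega(\lambda_i(x))$. Then $P=G_i+\omega_iI$ satisfies $0\preceq P\preceq2MI$. If $z\in E_i$ has $\|z\|\leq1$ and $q_x(z)<0$, then
\[
\|Pz\|^2\leq2M\,z^\top Pz\leq2M\omega_i.
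\]
Hence the gradient of $q_x$ within $E_i$ satisfies $2\|G_iz\|\leq5\sqrt{M\omega_i}$ at such points. It follows that $(q_x)_-$ is $5\sqrt{M\omega_i}$-Lipschitz on the unit ball of $E_i$.

Given a unit vector $v=\sum_i\theta_ie_i$, add its components in increasing order of $i$. The $i$-th step takes place in the unit ball of $E_i$, so
\[
q_x(v)_-\leq5\sum_i\sqrt{M\omega_i}\,|\theta_i|\leq5\Big(pM\sum_i\omega_i\theta_i^2\Big)^{1/2}.
\]
Choose $\alpha\in\Ke$ with $\alpha\geq5\sqrt{pM\omega}$ on $[0,\infty)$. The right side is then at most $\|\alpha(H(x))v\|$, and Lemma~\ref{lem:elim} concludes the proof.
\end{proof}

\subsection{Regularity of Complete Conditions}
We now express the converse theorems in the terms of Definition~\ref{def:props}.

\begin{proposition}[Attainable Properties]\label{prop:attain}
Let $H$ be $C^{1,1}$ and well-posed, let $\Cc$ be compact, and let $L>0$. For all large $c$, the following barrier conditions are sound and $L$-complete.
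\begin{enumerate}
\item[(i)] If $H$ is transversal, condition \eqref{eq:BM} with $\alpha(r)=cr$. It is semidefinite and Lipschitz.
\item[(ii)] If $j=1$, condition \eqref{eq:BM} with $\alpha(r)=c\sqrt r$. It is semidefinite and $1/2$-H\"older.
\item[(iii)] If $j=1$, the condition $v^\top DH(x)[w]v\geq-c\,d(x,v)$ for all $v\in\Vc$. It is Lipschitz, and it is semidefinite when all blocks are scalar.
\end{enumerate}
\end{proposition}
\begin{proof}
Completeness follows from Theorem~\ref{thm:linear}, Theorem~\ref{thm:root}(ii) and \eqref{eq:distrate}, respectively. The last of these needs only \eqref{eq:null}, which Lemma~\ref{lem:nagumo}(a) provides. Condition \eqref{eq:BM} is an LMI, and with scalar blocks (iii) consists of $p$ linear inequalities.

Each condition has the form $m(x,w)\geq0$, where
\[
m(x,w)=\min_{v\in\Vc}\big(v^\top DH(x)[w]v+c\rho(x,v)\big)
\]
and $\rho$ is $\|\hH v\|$, $\sqrt{v^\top Hv}$ or $d$. In each case $\rho$ is continuous and vanishes exactly on $\Nc$, which gives soundness. It is also $\gamma$-H\"older in $x$, uniformly in $v$, with the stated exponent.

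Well-posedness and a partition of unity give a smooth vector field $w_0$ with $v^\top DH(x)[w_0(x)]v>0$ on $\Nc$. This inequality persists on a neighborhood of $\Nc$, outside of which $\rho$ has a positive lower bound. After scaling $w_0$ down, we therefore have $m(x,w_0(x))\geq\sigma>0$ on $\Cc$.

If $m(x,w)\geq0$ and $\|w\|\leq R$, then $m(y,w)\geq-\varepsilon$ with $\varepsilon=O(\|x-y\|^\gamma)$. By concavity, the velocity $(\sigma w+\varepsilon w_0(y))/(\sigma+\varepsilon)$ is admitted at $y$. It lies within $O(\varepsilon)$ of $w$.
\end{proof}

Proposition~\ref{prop:attain} provides every desired property for transversal constraints and for well-posed lists of scalar constraints. For a general matrix constraint, it gives up either Lipschitz dependence or the semidefinite representation. The next section shows that this is unavoidable.

\section{Limits of Semidefinite Barrier Conditions}
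Let the state be $x=(y,B)\in\R^5\times\R^{5\times5}$, with the Euclidean norm of its entries. Take $j=1$ and
\begin{equation}\label{eq:bad}
H(x)=\begin{bmatrix}\diag(y)&B&0\\B^\top&I&0\\0&0&1-\one^\top y\end{bmatrix}\in\Sy^{11}.
\end{equation}
The safe set is the compact spectrahedron on which $BB^\top\preceq\diag(y)$ and $\one^\top y\leq1$. Since $H$ is affine and positive definite at some point, it is well-posed. Soundness then means that admitted velocities lie in the tangent cone. The following theorem is thus a statement about the set itself, whichever functions are used to describe it.

\begin{theorem}[Optimality of the Square Root]\label{thm:nogo}
Consider the safe set defined by \eqref{eq:bad}, and let $L>0$ and $\gamma>1/2$. No barrier condition for this set is sound, $L$-complete, semidefinite and $\gamma$-H\"older.
\end{theorem}

The proof uses two published results. Recall that $G\in\Sy^5$ is \emph{copositive} if $z^\top Gz\geq0$ for all $z$ with nonnegative entries.
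\begin{enumerate}
\item[(F1)] The cone of copositive $5\times5$ matrices is not a spectrahedral shadow (Bodirsky, Kummer and Thom~\cite{BKT}).
\item[(F2)] Suppose a finite matrix with entries in $[0,\Delta]$ has the form $[P_i\cdot Q_l]$, with $P_i,Q_l\succeq0$ of size $r$. Then it has such a factorization with $\|P_i\|,\|Q_l\|\leq\sqrt{r\Delta}$ (Bri\"et, Dadush and Pokutta~\cite{BDP}).
\end{enumerate}
We first combine (F2) with the factorization argument of Gouveia, Parrilo and Thomas~\cite{GPT} to pass to limits.

\begin{lemma}[Limits of Shadows]\label{lem:limit}
Let $\Pc$ be a nonempty compact convex subset of a Euclidean space. Let $\Pc_k\supset\Pc$ be uniformly bounded spectrahedral shadows of a fixed size $N$ that converge to $\Pc$ in the Hausdorff distance. Then the cone generated by $\Pc$ is a spectrahedral shadow.
\end{lemma}
\begin{proof}
Write $\Pc_k$ as the image of a spectrahedron $\{\zeta\mid M(\zeta)\succeq0\}$. On its affine hull, the LMI becomes strictly feasible after the common kernel is removed. By semidefinite duality, every affine function that is nonnegative on the spectrahedron agrees on it with $Q\cdot\diag(M(\zeta),1)$ for some $Q\succeq0$.

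Choose dense sequences $a_i$ in $\Pc$ and $e_l$ in the unit sphere. Let $s_k$ and $s$ be the support functions of $\Pc_k$ and $\Pc$. By the preceding paragraph, the matrix
\[
\big[s_k(e_l)-e_l^\top a_i\big]_{i,l\leq k}
\]
has a positive semidefinite factorization of size $N+1$. Its entries are bounded uniformly in $k$, so by (F2) its factors can be too. A diagonal subsequence gives uniformly bounded $P_i,Q_l\succeq0$ with $s(e_l)-e_l^\top a_i=P_i\cdot Q_l$ for all $i$ and $l$.

Consider the set of $a$ for which there are $t\geq0$ and $P\succeq0$ with
\[
t\,s(e_l)-e_l^\top a=P\cdot Q_l,\qquad\forall l.
\]
These equations define a linear subspace, so this set is a cone and a spectrahedral shadow. It contains $\Pc$, by density of the $a_i$ and boundedness of the $P_i$. Conversely, the right sides are nonnegative. This forces $a\in t\Pc$ when $t>0$, and $a=0$ when $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
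Suppose that $\Wc$ has all four properties. Let $\Pc$ be the set of copositive matrices with $\|G\|_F\leq1$. We show that suitable slices of $\Wc$ converge to $\Pc$.

\emph{Step 1: Null vectors.} Put $\Sigma=\diag(y)-BB^\top$. The null vectors of the leading $10\times10$ block of $H$ are $(z,-B^\top z)$ with $\Sigma z=0$. For a velocity $w=(\eta,U)$, the quadratic form of $DH[w]$ at such a vector is
\begin{equation}\label{eq:form}
z^\top\diag(\eta)z-2z^\top UB^\top z.
\end{equation}
Let $B_0=(I+\one\one^\top)^{1/2}$. For $G\in\Sy^5$, define
\[
U_G=-\tfrac12GB_0^{-1},\qquad w_G=(0,U_G).
\]
When $B=\sigma B_0$ and $w=w_G$, expression \eqref{eq:form} equals $\sigma z^\top Gz$. Also $\|U_G\|_F\leq1/2$ whenever $\|G\|_F\leq1$.

\emph{Step 2: Copositive matrices give safe vector fields.} Let $\beta(B)$ be the Frobenius distance from $B$ to the ray $\{\sigma B_0\mid\sigma\geq0\}$. The matrices $B$ for which $BB^\top$ has only positive entries form an open cone containing $B_0$. Hence there is $\kappa\geq1$ with $\|B\|_F\leq\kappa\beta(B)$ outside that cone. Let $\chi\geq0$ be a Lipschitz function equal to one near the origin and to zero when $\|x\|\geq1/4$. For $G\in\Pc$, define
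\[
F_G(x)=\chi(x)\,\big(\kappa\beta(B)\one,\ U_G\big).
\]

We check \eqref{eq:null}. The field vanishes where $\one^\top y=1$. By \eqref{eq:form}, it remains to show
\begin{equation}\label{eq:check}
\kappa\beta(B)-2z^\top U_GB^\top z\geq0
\end{equation}
for every unit null vector $z$ of $\Sigma\succeq0$. Outside the open cone, this follows from $|2z^\top U_GB^\top z|\leq\|B\|_F$.

Inside the cone, all off-diagonal entries of $\Sigma$ are negative. Then $z$ cannot have entries of both signs, since replacing its entries by their absolute values would make $z^\top\Sigma z$ negative. Thus $z^\top Gz\geq0$. If $\sigma B_0$ is the point of the ray nearest to $B$, we obtain
\[
-2z^\top U_GB^\top z\geq\sigma z^\top Gz-\beta(B)\geq-\beta(B),
\]
which proves \eqref{eq:check}.

By Lemma~\ref{lem:nagumo}(b), each $F_G$ is safe. These fields are bounded and Lipschitz uniformly in $G$. Hence there is $\delta>0$ with $\delta F_G\in\Fc_L$ for all $G\in\Pc$.

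\emph{Step 3: Nearby boundary points.} For $z\in\R^5$ with positive entries, define
\[
x_{\sigma,z}=(\sigma^2y^z,\ \sigma B_0),\qquad y^z_i=1+\one^\top z/z_i.
\]
At this point, $\Sigma=\sigma^2\big(\diag(\one^\top z/z_i)-\one\one^\top\big)$. This matrix annihilates $z$ and is positive semidefinite by the Cauchy--Schwarz inequality. So $x_{\sigma,z}\in\Cc$ for small $\sigma>0$. Write $x_\sigma=x_{\sigma,\one}$. For each fixed $z$,
\begin{equation}\label{eq:close}
\|x_{\sigma,z}-x_\sigma\|=O(\sigma^2).
\end{equation}

\emph{Step 4: The limit.} The sets
\[
\Pc_\sigma=\{G\in\Sy^5\mid\|G\|_F\leq1,\ \delta w_G\in\Wc(x_\sigma)\}
\]
are spectrahedral shadows of a size independent of $\sigma$. For small $\sigma$ we have $F_G(x_\sigma)=w_G$, so completeness gives $\Pc\subset\Pc_\sigma$.

Conversely, fix $z$ with positive entries. By the H\"older property and \eqref{eq:close}, the velocity $\delta w_G$ lies within $O(\sigma^{2\gamma})$ of $\Wc(x_{\sigma,z})$, uniformly over $G\in\Pc_\sigma$. Soundness at $x_{\sigma,z}$ and Step~1 give
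\[
\delta\sigma\,z^\top Gz\geq-O(\sigma^{2\gamma}).
\]
Since $2\gamma>1$, every limit as $\sigma\downarrow0$ of matrices from $\Pc_\sigma$ satisfies $z^\top Gz\geq0$. This holds for all positive $z$, so the limit is copositive. By compactness, $\Pc_\sigma\to\Pc$ in the Hausdorff distance. Lemma~\ref{lem:limit} now makes the copositive cone a spectrahedral shadow, contradicting (F1).
\end{proof}

Theorem~\ref{thm:nogo} allows any auxiliary variables, any fixed LMI size, and any dependence of the LMI coefficients on the state. Proposition~\ref{prop:attain}(ii) attains the exponent $1/2$, so the threshold is exact. The obstruction carries over to filters.

\begin{corollary}[No Complete Lipschitz CBF-SDP]\label{cor:nogo}
Consider $\dot x=u$ with the safe set defined by \eqref{eq:bad}. Let $\Wc$ be closed-valued, sound, $L$-complete and semidefinite, and let $k(x,u_{\rm d})$ be the point of $\Wc(x)$ nearest to $u_{\rm d}$. For no $\gamma>1/2$ is $k$ $\gamma$-H\"older in $x$ uniformly on bounded sets of desired inputs. In particular, $k$ is not locally Lipschitz in $(x,u_{\rm d})$.
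\end{corollary}
\begin{proof}
If $w\in\Wc(x)$, then $\dist(w,\Wc(y))=\|k(x,w)-k(y,w)\|$. Apply Theorem~\ref{thm:nogo}.
\end{proof}

\section{Safety Filters}
We return to the positive results and consider the control-affine system
\begin{equation}\label{eq:ctrl}
\dot x=f(x)+g(x)u,\qquad u\in\R^m,
\end{equation}
with $f$ and $g$ continuous. Write $m_\alpha(x,u)=\mu_\alpha(x,f(x)+g(x)u)$.

\begin{definition}[Bounded Multiplier MCBF]
The function $H$ is a \textbf{bounded multiplier MCBF} with rate $\alpha\in\Ke$ if each $x\in\Cc$ admits $u$ with $m_\alpha(x,u)>0$.\hfill$\diamond$
\end{definition}

An MCBF for a semidefinite constraint in the sense of~\cite{MCBF} has this property with the same rate. The property persists when the rate is enlarged.

\begin{theorem}[Safety without Loss]\label{thm:filter}
Let $H$ be a bounded multiplier MCBF for \eqref{eq:ctrl} with rate $\alpha$, and let $k_{\rm d}$ be continuous. The CBF-SDP
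\begin{equation}\label{eq:sdp}
k(x)=\argmin_{u}\big\{\|u-k_{\rm d}(x)\|^2\ \big|\ m_\alpha(x,u)\geq0\big\}
\end{equation}
is continuous on a neighborhood of $\Cc$ and renders $\Cc$ forward invariant.

Suppose also that $\Cc$ is compact and that $F=f+gk_{\rm d}$ is safe and meets the hypotheses of Theorem~\ref{thm:linear} or~\ref{thm:root}. If $\alpha$ dominates on $[0,\infty)$ the rate given by that theorem for $\Dc=\Cc$, then $k=k_{\rm d}$ on $\Cc$.
\end{theorem}
\begin{proof}
The margin is continuous and concave in $u$, and strict feasibility extends to an open set $\Ec\supset\Cc$. On $\Ec$, the feasible set is therefore lower semicontinuous, with convex values and closed graph. Its nearest-point selection is continuous~\cite[Prop.~2.19]{FK}, and Proposition~\ref{prop:sound} gives invariance. Under the additional hypotheses, $k_{\rm d}(x)$ is feasible at every $x\in\Cc$, so it is the minimizer.
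\end{proof}

We do not claim that the minimizer \eqref{eq:sdp} is Lipschitz. Under transversality, however, the same LMI describes all Lipschitz safe controllers, even when they are known only on part of the safe set.

\begin{theorem}[Extension of Safe Controllers]\label{thm:extend}
Let $\Cc$ be compact, let $H$ be $C^{1,1}$ and transversal, and let $f$ and $g$ be locally Lipschitz. Suppose that whenever $\lambda_j(x)=0$, some $w=f(x)+g(x)u$ makes \eqref{eq:kermap} positive definite. Let $k_{\rm d}$ be defined on an arbitrary subset of $\Cc$. Then $k_{\rm d}$ extends to a locally Lipschitz controller rendering $\Cc$ forward invariant if and only if it is Lipschitz and, for some linear $\alpha\in\Ke$, satisfies $m_\alpha(x,k_{\rm d}(x))\geq0$ on its domain.
\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{thm:linear}. For sufficiency, extend $k_{\rm d}$ to any Lipschitz function on $\R^n$. A partition of unity gives a smooth controller $k_0$ whose closed loop satisfies \eqref{eq:null} strictly. After increasing the slope of $\alpha$, compactness gives $a(x)=m_\alpha(x,k_0(x))>0$ on $\Cc$. Put $b(x)=m_\alpha(x,k_{\rm d}(x))_-$ and
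\begin{equation}\label{eq:blend}
k(x)=\frac{a(x)k_{\rm d}(x)+b(x)k_0(x)}{a(x)+b(x)},\qquad x\in\Cc.
\end{equation}
Since $\alpha$ is linear, $a$ and $b$ are Lipschitz on $\Cc$, and so is $k$. On the original domain, $b=0$ and $k=k_{\rm d}$. Concavity gives $m_\alpha(x,k(x))\geq0$ on $\Cc$. Any Lipschitz extension of $k$ to $\R^n$ is then safe by Lemma~\ref{lem:nagumo}(b).
\end{proof}

Formula \eqref{eq:blend} is itself a safety filter. It turns every Lipschitz controller into a Lipschitz safe one, and it returns any given Lipschitz safe controller unchanged once the gain is large enough.

\begin{remark}[Optimal Decay]
The filter of~\cite{MOD} penalizes the multiplier with a weight $\rho>0$. Take a linear rate and $j=1$, and let the desired closed loop be safe and satisfy the hypotheses of Theorem~\ref{thm:linear}. The desired input is then feasible with a bounded multiplier, at a cost $O(\rho)$. That filter therefore changes it by $O(\sqrt\rho)$, uniformly on compact subsets of $\Cc$.\hfill$\bullet$
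\end{remark}

\section{Further Discussions}
\subsection{Discontinuity of the Multiplier}
``Bounded'' cannot be improved to ``continuous'' in Theorem~\ref{thm:linear}. Take $H(X)=X$, $j=1$ and $p\geq3$. By~\cite[Thm.~6 and Cor.~14]{Exotic}, there is a linear safe vector field $F$ such that, for every constant $A_0$, the matrix $F(X)+\sym(A_0X)$ fails to be positive semidefinite for some $X\succeq0$.

Suppose $F(X)+\sym(A(X)X)\succeq0$ for all small $X\succeq0$, with $A$ continuous at the origin. Replace $X$ by $tX$, divide by $t$, and let $t\downarrow0$. The inequality then holds with the constant $A(0)$ for all $X\succeq0$, a contradiction. Thus the invariance theorem with continuous multipliers~\cite[Thm.~2]{MOD} has no converse for linear rates, even for linear systems.

\subsection{Nested Barrier Conditions}
A less conservative condition, from~\cite{Conn} and~\cite[Sec.~VI]{MCBF}, requires $\dot H\succeq-\alpha(\lambda_i)I$ on the span of the first $i$ eigenvectors, for each $i$. On $\Cc$, with $j=1$, it is implied by \eqref{eq:BM}, so it inherits our converse theorems. It is not Lipschitz, even on the cone in $\Sy^2$.

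To see this, let $s=\sin\theta>0$, $z=(\sin\theta,\cos\theta)$, $X=s^2zz^\top$ and $G=\diag(0,1)-s^2I$. The velocity $G$ satisfies the nested condition at $X$ with $\alpha(r)=r$. By Lemma~\ref{lem:dist}, $X$ lies within $\|Xe_1\|=s^3$ of a positive semidefinite matrix that annihilates $e_1$. At that matrix, $G$ violates \eqref{eq:null} by $s^2$.

\subsection{Schur Complement Reformulations}
The work~\cite{MCBF} observes that the scalar and matrix descriptions of a ball yield different barrier conditions. Both descriptions are transversal. By Theorem~\ref{thm:linear}, a locally Lipschitz vector field satisfies the scalar exponential condition on the ball for some gain exactly when it satisfies \eqref{eq:exp} for some gain. More generally, with the bounded multiplier, any two transversal $C^{1,1}$ descriptions of a compact set admit the same locally Lipschitz vector fields, up to the choice of gain.

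\section{Applications}
\subsection{Boolean Compositions}
For $H=\diag(h_1,\dots,h_p)$ with scalar blocks, the set \eqref{eq:set} requires at least $p-j+1$ of the constraints to hold. Condition \eqref{eq:exp} reduces to
\[
\dot h_i\geq-c\big(\lambda_j+|h_i-\lambda_j|\big),\qquad i=1,\dots,p,
\]
which is the sufficient condition of~\cite{Comb} with a linear rate. Theorem~\ref{thm:linear} shows that it is also necessary, on compact sets, for locally Lipschitz closed loops when the $h_i$ are $C^{1,1}$ with independent active gradients. This includes disjunctions.

\subsection{Collision Avoidance}
For the elliptope, the state lists the off-diagonal entries of a matrix $H$ with unit diagonal. A failure of transversality would give a nonzero symmetric $Z$ with $ZH=0$ that is orthogonal to the range of $DH$. Such a $Z$ is diagonal, and $Z_{ii}=(ZH)_{ii}=0$, a contradiction. Theorem~\ref{thm:linear} therefore applies both to staying inside the elliptope and, using $-H$ with $j=p$, to avoiding its interior. It covers the singular vertices.

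\subsection{Connectivity Maintenance}
Let $H$ be the graph Laplacian restricted to $\one^\perp$, minus $\varepsilon I$, with nonnegative $C^{1,1}$ edge weights. Symmetric formations can fail to be transversal. For a star with four edges of weight $\varepsilon$, the kernel has dimension three. The map \eqref{eq:kermap} then has a six-dimensional target but rank at most four, since weights that vanish have zero gradient.

Theorem~\ref{thm:root} still applies. On $\Cc$, its square-root condition can be written without a spectral decomposition as
\[
\dot H+\sym(Y)\succeq0,\qquad\begin{bmatrix}I&Y\\Y^\top&c^2H\end{bmatrix}\succeq0.
\]
Indeed, $Y^\top Y\preceq c^2H$ holds exactly when $Y=cAH^{1/2}$ with $\|A\|\leq1$. On any compact set of safe configurations, every locally Lipschitz closed loop that keeps the algebraic connectivity at least $\varepsilon$ satisfies these inequalities for large $c$.

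\section{Conclusion}
This paper has established converse theorems for matrix barrier functions. For transversal $C^{1,1}$ constraints, safety of a locally Lipschitz vector field is equivalent to an exponential LMI with a locally bounded multiplier. For general $C^{1,1}$ semidefinite constraints, a square-root rate suffices, and on some spectrahedra no sound, complete, semidefinite barrier condition has a better H\"older exponent. It remains open which nontransversal constraints admit a complete Lipschitz semidefinite condition, and in particular whether graph Laplacians do.

\end{document}
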